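# Learning Linear Recursive Logic Programs of Unbounded Arity, with and without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which background knowledge allows an arbitrary linear recursive Horn clause to be learned together with a simple base case. The clause may be nondeterminate, and its depth and the arity of the target predicate are unbounded. We show that over forests these programs are polynomially *PAC*-learnable with random classification noise. We then classify all finite background knowledge into three types. For the first type the programs are learnable with noise. For the second they are learnable without noise, but not from statistical queries. For the third they are not learnable even without noise, assuming the nonuniform exponential time hypothesis. Addition modulo 2, 3 or 4 is of the second type, while addition modulo 6 is of the third.

## 1 Introduction

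Recursion is a main source of both the expressive power of logic programs and the difficulty of learning them. Cohen [11] gave efficient algorithms for recursive clauses that are determinate, have constant depth, and define a predicate of constant arity. He also showed that many generalizations of this class are hard to learn [12].

Horváth, Sloan and Turán [17] proved two positive results for random classification noise. The first concerns Cohen's linear recursive clauses with a simple base case, and keeps all three restrictions. The second concerns nonrecursive clauses. It needs none of the restrictions, provided that the background knowledge is a forest. This suggests a question that, to our knowledge, has not been studied: *for which background knowledge can the restrictions be dropped from the recursive clause as well?*

For a single nonrecursive clause over fixed background knowledge, noise-free learnability is known to depend on the operations that preserve the background predicates. Positive results were obtained by Dalmau and Jeavons [13], Bulatov, Chen and Dalmau [7], and Idziak et al. [20]. Chen and Valeriote [10] completed the classification. Recently ten Cate [9] presented a classification of propositional formulas that also covers statistical queries. These results do not cover recursive programs, whose concepts are unions of a possibly superpolynomial number of unfoldings.

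In this paper we answer the question for every finite background knowledge. Examples are ground atoms, as in the forest result of [17], rather than Cohen's extended instances. Hypotheses need not belong to the target class. Appendix A shows that this freedom is necessary even for forests, unless NP = RP.

In Sects. 3 and 4 we show that over a forest every linear recursive program with a simple base case is a decision list of polynomial size. It can therefore be learned with noise, in time polynomial in both the arity and the size of the forest.

Section 5 states the classification. The answer depends on whether the background knowledge is preserved by a Maltsev operation, and on the number of primes modulo which it can add. Given a Maltsev operation, the three types correspond to no prime, one prime, and several primes. Without one, the background knowledge is of the third type. The boundary differs from the nonrecursive one. Nonrecursive clauses are learnable over the order on $\{0,1\}$ and over addition modulo 6 [13], but both of these are of the third type.

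Section 6 gives the noise-free algorithm for one prime, and Sect. 7 proves the negative results. Section 8 contains remarks and open problems.

## 2 Preliminaries

Let $A$ be a set of $n\ge2$ constants, and let $P$ be the target predicate, of arity $m$. The *background knowledge* $\mathcal B$ is a finite set of ground atoms of the other predicates, which include equality. Clauses are function-free and may contain constants. Variables range over $A$. We identify a ground $P$-atom with a tuple $\mathbf x\in A^m$, and write $\mathbf x_J$ for its restriction to the positions in $J$.

A relation on $A$ is *definable* if it is represented by a single nonrecursive Horn clause over $\mathcal B$.

### 2.1 Linear Recursive Programs

For $s\geq1$, let $\mathcal R_{\mathcal B,s}$ be the class of concepts represented by programs

$$
\begin{aligned}
P(\mathbf x)&\leftarrow B_1,\dots,B_l,\ P(\mathbf y)\\
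P(\mathbf x)&\leftarrow \mathrm{BASE}\ .
\end{aligned}\tag{1}
$$

Here $\mathbf x$ consists of $m$ distinct variables and $\mathbf y$ is any tuple of variables and constants. The $B_i$ are arbitrary background atoms. BASE is a conjunction of background atoms that mentions at most $s$ of the variables in $\mathbf x$. For constant $s$, this includes the simple base cases of [17].

Let $\sigma\subseteq A^m\times A^s$ be definable, let $S$ be its projection to $A^m$, and let $\mathbf b\in A^s$. We call $\{\mathbf x:(\mathbf x,\mathbf b)\in\sigma\}$ an *$s$-slice of $S$*. Our algorithms use only the following property of (1).

**Lemma 1.** *For every concept in $\mathcal R_{\mathcal B,s}$ there is a chain $S_1\supsetneq\dots\supsetneq S_r$ of nonempty definable relations such that the concept is a union of $s$-slices of members of the chain.*

*Proof.* Let $I$ list $s$ positions, possibly with repetitions, that include those mentioned in BASE. Let $\sigma_t$ consist of the pairs $(\mathbf x,\mathbf z_I)$ such that exactly $t$ recursive calls can lead from $P(\mathbf x)$ to $P(\mathbf z)$. Unfolding the recursive clause shows that $\sigma_t$ is definable.

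The projection of $\sigma_t$ is the set of tuples from which $t$ calls are possible. These sets decrease with $t$, and we take the distinct nonempty ones as the chain. The concept is the union of the slices given by $\sigma_t$ and $\mathbf b$, over all $t\ge0$ and all $\mathbf b$ satisfying BASE. □

### 2.2 *PAC* Learning, Noise and Statistical Queries

A class is *polynomially PAC-learnable* if some algorithm, for every target and every distribution, uses random examples to find a hypothesis with error at most $\epsilon$ with probability at least $1-\delta$. The hypothesis must be evaluable in polynomial time. The running time must be polynomial in $m$, $1/\epsilon$, $1/\delta$ and the size of the target program. Our upper bounds do not in fact depend on this size. Unless stated otherwise, $\mathcal B$ and $s$ are fixed.

With *random classification noise* [1], labels are flipped independently with probability $\eta\le\eta_b<1/2$. The time may then also depend polynomially on $1/(1-2\eta_b)$.

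A *statistical query* asks for the probability that a labeled example satisfies an efficiently computable predicate, up to an additive *tolerance* $\tau$. Kearns [23] proved that a class learnable in polynomial time from queries of inverse polynomial tolerance is polynomially *PAC*-learnable with random classification noise.

## 3 Learning Unions of Slices with Statistical Queries

Suppose that we are given a number $w$ and a set $\mathcal L$ of efficiently decidable, definable subsets of $A^m$, called *literals*, with the following properties.

- **(a)** Every nonempty definable subset of $A^m$ is a conjunction of literals.
- **(b)** For every $s$-slice $C$ of a definable set $S\subseteq A^m$, there is a set $J$ of at most $w$ positions such that membership of $\mathbf x\in S$ in $C$ depends only on $\mathbf x_J$.

A *rule* is either "if $L$ is false, reject", for $L\in\mathcal L$, or "if $\mathbf x_J=\mathbf a$, accept", for $|J|\le w$. A rule *fires* when its condition holds. The number of rules is $M\le|\mathcal L|+(mn+1)^w$. A list of rules classifies an instance by the first rule that fires, and rejects if none does.

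We use the statistical query version of Rivest's decision list algorithm [23, 26].

**Algorithm LIST.**

1. Start with the empty list $H$, and put $\tau=\epsilon/2M$.
2. Let $U$ be the set of instances on which no rule of $H$ fires. For each rule not in $H$, estimate with tolerance $\tau$ the probability that $\mathbf x\in U$ and the rule fires with the wrong answer.
3. If some estimate is at most $\tau$, append one such rule to $H$ and return to Step 2. Otherwise output $H$.

**Theorem 2.** *If (a) and (b) hold, Algorithm LIST learns $\mathcal R_{\mathcal B,s}$ with at most $M^2$ statistical queries of tolerance $\epsilon/2M$. Its output is equivalent to a nonrecursive Horn program with at most $M$ clauses.*

*Proof.* We first represent the target by a list. Take the chain of Lemma 1. For $j=1,\dots,r$, write the rejecting rules for the literals in a conjunction defining $S_j$. Then, for each slice $C$ of $S_j$ used in the target and each $\mathbf c\in C$, write "if $\mathbf x_J=\mathbf c_J$, accept", where $J$ is given by (b).

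An instance that reaches the accepting rules of stage $j$ lies in $S_j$. By (b), it is accepted there only if it is positive. Conversely, an instance in a target slice of $S_j$ belongs to $S_1,\dots,S_j$, so it is accepted by the end of stage $j$. Thus the list is correct.

When the algorithm stops, $H$ contains every rule of this list. Otherwise consider the first missing rule. No earlier rule fires on $U$, so this rule makes no errors on $U$. Its estimate is at most $\tau$, and the algorithm would have continued.

Hence the final set $U$ contains only negative instances. Each rule of $H$ contributes error at most $2\tau$, for a total of at most $\epsilon$.

To obtain a Horn program, write one clause for each accepting rule of $H$. Its body contains the equalities $\mathbf x_J=\mathbf a$ and the definitions of the literals in all earlier rejecting rules. □

## 4 Forest Background Knowledge

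In this section the only background predicate besides equality is a binary predicate $R$. Its facts form a forest with edges directed towards the roots. The forest is part of the input, so $n$ is a learning parameter.

Let $f(a)$ be the parent of $a$, and let $h(a)$ be the length of a longest directed path ending at $a$. We use the $O(m^2n^2)$ literals

$$
f^i(x_u)=f^j(x_v),\qquad h(f^i(x_u))\ge k,\qquad f^i(x_u)=a\ ,\tag{2}
$$

where $0\le i,j,k<n$ and $a\in A$. A literal containing an undefined term is false. Each literal can be defined by $O(n)$ background atoms.

**Theorem 3.** *Fix $s$. For every forest $\mathcal B$, the class $\mathcal R_{\mathcal B,s}$ is learnable with at most $M^2$ statistical queries of tolerance $\epsilon/2M$, where $M=O(m^2n^2+(mn)^s)$. Hence it is PAC-learnable with random classification noise in time polynomial in $m$, $n$, $1/\epsilon$, $1/\delta$ and $1/(1-2\eta_b)$.*

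*Proof.* By Theorem 2, it suffices to verify (a) and (b) with $w=s$. The first lemma is essentially the normal form of Horváth and Turán [18]. We include a proof that allows constants anywhere in the body.

**Lemma 4.** *Every nonempty definable relation over a forest is a conjunction of literals of the form (2).*

*Proof of lemma.* View the body of a defining clause as a directed graph on its variables and constants, including all head variables. Merge vertices that are equated. Then repeatedly merge two out-neighbors of a common vertex. Since $f$ is a partial function, this does not change the solutions. The body has a solution $\xi$, so the resulting graph $G$ is a forest of height less than $n$. Let $g$ be its parent function.

Suppose that $\mathbf x$ satisfies every literal that holds throughout the relation. We extend $\mathbf x$ to a solution. Call a vertex *anchored* if it has the form $g^i(z)$, where $i\ge0$ and $z$ is a head variable or a constant. Map it to $f^i(z)$.

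This value is defined, does not depend on the choice of $i$ and $z$, and has height at least that of the vertex in $G$. Indeed, each of these assertions holds in every solution. Each either concerns only constants, and so is witnessed by $\xi$, or is a literal of the form (2).

Now extend the map downwards. Send an unanchored child of a mapped vertex to a child of greatest height of that vertex's image. The height inequality ensures that such a child exists, and the inequality is preserved. Finally, map the trees with no anchored vertex by $\xi$. □

**Lemma 5.** *Over a forest, (b) holds with $w=s$.*

*Proof of lemma.* Let the slice come from a nonempty relation $\sigma(\mathbf x,\mathbf y)$ with projection $S$. By Lemma 4, write $\sigma$ as a conjunction of literals. For each $y_k$ that occurs in a literal of the form $f^i(x_u)=f^j(y_k)$, choose one with smallest $j$, and put $u$ into $J$. Then $|J|\le s$.

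Let $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y')$ be in $\sigma$, with $\mathbf x_J=\mathbf x'_J$. It suffices to show that $(\mathbf x',\mathbf y)\in\sigma$. Only literals mentioning both sides need checking. Let $f^{i'}(x_v)=f^{j'}(y_k)$ be one of them. The literal chosen for $y_k$ gives

$$f^j(y_k)=f^i(x_u)=f^i(x'_u)=f^j(y'_k)\ .$$

As $j'\ge j$, it follows that $f^{j'}(y_k)=f^{j'}(y'_k)=f^{i'}(x'_v)$. □

This proves the theorem. □

Theorem 12 below shows that, for statistical query algorithms, the exponent of $m$ must grow linearly with $s$.

## 5 Arbitrary Background Knowledge

A *polymorphism* of $\mathcal B$ is an operation on $A$ that, applied coordinatewise, preserves every background relation. A ternary operation $\mu$ is *Maltsev* if $\mu(a,b,b)=\mu(b,b,a)=a$ for all $a,b$. We call $\mathcal B$ *Maltsev* if it has such a polymorphism.

We say that $\mathcal B$ *adds modulo the prime $p$* if there are a set $X\subseteq A^d$, a finite abelian group $G$ of order divisible by $p$, and a surjection $\lambda:X\to G$ such that

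$$\mathrm{Add}=\{(\mathbf a,\mathbf b,\mathbf c)\in X^3:\lambda(\mathbf a)+\lambda(\mathbf b)=\lambda(\mathbf c)\}$$

is definable. Let $\pi(\mathcal B)$ be the set of these primes.

For example, the addition table of $\mathbb Z_k$ has the Maltsev polymorphism $a-b+c$, and its primes are exactly the prime divisors of $k$. No other prime occurs, because $X$ must be a coset in $\mathbb Z_k^d$ and the fibers of $\lambda$ must be cosets of a single subgroup.

One part of the classification uses the following assumption. It follows from the nonuniform exponential time hypothesis by the sparsification lemma [21].

**(H)** Satisfiability of 3-CNF formulas with at most $L$ variables and $L$ clauses does not have circuits of size $2^{O(\sqrt L\log L)}$.

**Theorem 6.** *Let $\mathcal B$ be any finite background knowledge.*

1. *If $\mathcal B$ is Maltsev and $\pi(\mathcal B)=\emptyset$, then for every $s$ the class $\mathcal R_{\mathcal B,s}$ is polynomially learnable from statistical queries, and hence with random classification noise.*
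2. *If $\mathcal B$ is Maltsev and $\pi(\mathcal B)=\{p\}$, then for every $s$ the class is polynomially PAC-learnable without noise. For some $s$ it is not polynomially learnable from statistical queries, and learning it with noise is at least as hard as learning the hyperplanes $\sum c_iz_i=1$ over $\mathbb Z_p$ with noise.*
3. *In all other cases there is an $s$ for which the class is not polynomially learnable from statistical queries and, assuming (H), is not polynomially PAC-learnable even without noise.*

For $p=2$, the problem in part 2 is learning parity with noise. We prove part 1 here, the positive statement of part 2 in Sect. 6, and the negative statements in Sect. 7.

### 5.1 Algebraic Facts

Let $\mathbf A$ be the algebra on $A$ whose operations are the *idempotent* polymorphisms of $\mathcal B$, that is, those mapping $(a,\dots,a)$ to $a$. A nonempty relation is definable if and only if it is a subalgebra of a power of $\mathbf A$ [15].

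Let $\mathcal V$ be the class of homomorphic images of subalgebras of finite powers of $\mathbf A$. These are the finite members of the variety generated by $\mathbf A$. By idempotence, every congruence class of an algebra in $\mathcal V$ is a subalgebra.

For the rest of this section and the next, $\mathcal B$ has a Maltsev polymorphism $\mu$. We use the commutator $[\alpha,\beta]$ of congruences, and write $0$ and $1$ for the smallest and largest congruences. An algebra is *abelian* if $[1,1]=0$, and *nilpotent* if some iterate $[1,[1,\dots[1,1]\dots]]$ is $0$. Facts F1–F3 are from Freese and McKenzie [14, Chaps. 4, 5 and 7].

- **F1.** The commutator is monotone, distributes over joins, and satisfies $[\alpha,\beta]\le\alpha\wedge\beta$. A surjective homomorphism $\varphi$ satisfies $\varphi([\alpha,\beta])=[\varphi(\alpha),\varphi(\beta)]$. For a subalgebra $E$, we have $[\alpha|_E,\beta|_E]\le[\alpha,\beta]|_E$.
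- **F2.** An abelian algebra $G\in\mathcal V$ has an abelian group structure in which all its operations are affine and $\mu(a,b,c)=a-b+c$.
- **F3.** A nilpotent algebra $E\in\mathcal V$ can be identified, as a set, with a product $G_1\times\dots\times G_k$ of abelian algebras in $\mathcal V$, so that for suitable functions $\psi_i$,
$$\mu(a,b,c)_i=a_i-b_i+c_i+\psi_i(a_{<i},b_{<i},c_{<i})\ .$$
- **F4.** If all algebras in $\mathcal V$ have distributive congruence lattices, then $\mathcal B$ has a ternary majority polymorphism [25]. In that case each definable relation is the conjunction of its projections to at most two positions [2].

In F2 the operations are idempotent and affine, so they preserve the graph of addition. Write $G$ as a homomorphic image of a subalgebra $X$ of $\mathbf A^d$. The preimage of the graph of addition is then definable. Thus *every prime dividing the size of an abelian algebra in $\mathcal V$ belongs to $\pi(\mathcal B)$*. By F3, the same holds for nilpotent algebras.

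### 5.2 The Structure of Slices

The next lemma replaces Lemma 5. Once a constant number of arguments are fixed, a slice is recognized by a small nilpotent algebra. The commutator calculation is of the kind used for the modular version of Jónsson's lemma [14, Chap. 10].

**Lemma 7.** *Let $C$ be a nonempty $s$-slice of $S$. There is a set $J$ of fewer than $n^s$ positions with the following property. Every nonempty set $S_{\mathbf a}=\{\mathbf x\in S:\mathbf x_J=\mathbf a\}$ has a homomorphism $\varphi$ into a nilpotent algebra $E\in\mathcal V$, with $|E|\le n^s$, such that membership of $\mathbf x\in S_{\mathbf a}$ in $C$ depends only on $\varphi(\mathbf x)$.*

*Proof.* Let the slice come from $\sigma$, and write $\sigma[\mathbf x]=\{\mathbf b:(\mathbf x,\mathbf b)\in\sigma\}$. If $(\mathbf x,\mathbf b)$, $(\mathbf x',\mathbf b)$ and $(\mathbf x',\mathbf b')$ are in $\sigma$, applying $\mu$ gives $(\mathbf x,\mathbf b')\in\sigma$. So any two of the sets $\sigma[\mathbf x]$ are equal or disjoint.

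The relation $\theta$ given by $\sigma[\mathbf x]\cap\sigma[\mathbf x']\neq\emptyset$ is therefore an equivalence relation on $S$ with at most $n^s$ classes, one of which is $C$. It is definable, so it is a congruence. Let $\varphi:S\to D=S/\theta$ be the quotient map.

Let $\alpha_u$ be the congruence $x_u=x'_u$ of $S$. Put $\beta_u=\varphi(\alpha_u)$ and $\beta=\bigwedge_{u=1}^m\beta_u$. A partition of $D$ can be strictly refined at most $|D|-1$ times in succession. Hence $\beta=\bigwedge_{u\in J}\beta_u$ for some $J$ with $|J|<n^s$.

By F1, the iterated commutator of $m$ copies of $\beta$ is at most

$$[\beta_1,[\beta_2,\dots,\beta_m]]=\varphi\big([\alpha_1,[\alpha_2,\dots,\alpha_m]]\big)\le\varphi(\alpha_1\wedge\dots\wedge\alpha_m)=0\ .$$

By the last part of F1, every $\beta$-class is a nilpotent algebra. Tuples that agree on $J$ have $\beta$-related images, so $\varphi$ maps $S_{\mathbf a}$ into a single $\beta$-class $E$. □

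*Proof of Theorem 6, part 1.* As $\pi(\mathcal B)=\emptyset$, every nilpotent algebra in $\mathcal V$ has one element. Lemma 7 then gives (b) with $w=n^s$.

Next, $[\alpha,\alpha]=\alpha$ for every congruence of an algebra in $\mathcal V$. Otherwise some class of $\alpha/[\alpha,\alpha]$ would be an abelian algebra with more than one element. Hence

$$\alpha\wedge\beta=[\alpha\wedge\beta,\alpha\wedge\beta]\le[\alpha,\beta]\le\alpha\wedge\beta\ .$$

So meets distribute over joins. By F4, (a) holds when the literals are the definable unary and binary relations applied to head variables. There are $O(m^2)$ such literals, and Theorem 2 applies. □

*Remark.* Part 1 applies exactly when $\mathcal B$ has both a Maltsev and a majority polymorphism. One direction was just shown. For the other, a majority polymorphism preserves Add, so it induces an additive majority operation $\nu$ on $G$. Then $a=\nu(a,0,0)+\nu(0,a,0)+\nu(0,0,a)=0$ for all $a\in G$.

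## 6 The Case of One Prime

Assume that $\pi(\mathcal B)=\{p\}$. A slice may now depend on all the arguments. We compute new attributes from the positive examples, and show that the relevant slices become polynomials of constant degree in these attributes.

We use the representation of Maltsev relations from [7, 8]. A *table* $T$ consists of a start tuple and, for some triples $(u,a,b)$ with $a\ne b$, an *entry* $(\mathbf g,\mathbf g')$. The two tuples of this entry agree before position $u$, and $g_u=a$, $g'_u=b$.

To *sift* $\mathbf x$, let $\mathbf x^0$ be the start tuple. For $u=1,\dots,m$, put
$$\kappa_u(\mathbf x)=(a,b)=(x^{u-1}_u,x_u)\ .$$
If $a=b$, put $\mathbf x^u=\mathbf x^{u-1}$. Otherwise put $\mathbf x^u=\mu(\mathbf x^{u-1},\mathbf g,\mathbf g')$, using the entry for $(u,a,b)$, and fail if there is no such entry. By the Maltsev identities, $\mathbf x^u$ agrees with $\mathbf x$ in the first $u$ positions. If no step fails, we say that $\mathbf x$ *sifts*. In this case $\mathbf x^m=\mathbf x$.

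To *build a table for* a nonempty set $Y$, take a member of $Y$ as the start tuple and sift each $\mathbf x\in Y$. Whenever an entry is missing, insert $(\mathbf x^{u-1},\mathbf x)$ and continue. Afterwards all of $Y$ sifts. Moreover, any set containing $Y$ and closed under $\mu$ contains all tuples of the table. It therefore contains every tuple that sifts, along with the intermediate tuples.

For a tuple $\mathbf x$ that sifts, consider the $mn^2$ bits indicating whether $\kappa_u(\mathbf x)=(a,b)$. Let $\Phi_T(\mathbf x)$ be the vector over $\mathbb Z_p$ of all monomials of degree at most $n^{2s}$ in these bits. Its length is polynomial in $m$.

The algorithm removes positive examples in layers, an idea used for nested differences by Helmbold, Sloan and Warmuth [16].

**Algorithm SIFT.**

1. Draw a sample and let $Y$ be its set of positive examples. Start with $H=\emptyset$. Perform Steps 2 and 3 for $mn^2$ rounds.
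2. For each $J$ with $|J|<n^s$ and each $\mathbf a$ such that $\{\mathbf x\in Y:\mathbf x_J=\mathbf a\}$ is nonempty, build a table $T$ for this set. Let $W$ be the span of the vectors $\Phi_T(\mathbf x)$ of the negative examples that sift. Add to $H$ the region
$$\{\mathbf x:\mathbf x\text{ sifts and }\Phi_T(\mathbf x)\notin W\}\ .$$
3. Remove from $Y$ the examples that belong to $H$.
4. After the last round, output $H$.

**Theorem 8.** *If $\mathcal B$ is Maltsev and $\pi(\mathcal B)=\{p\}$, Algorithm SIFT polynomially PAC-learns $\mathcal R_{\mathcal B,s}$ from noise-free examples.*

*Proof.* We need two lemmas. The first is standard [7, 8].

**Lemma 9.** *A strictly decreasing chain of nonempty definable subsets of $A^m$ has at most $mn^2$ members.*

*Proof of lemma.* Call $(u,a,b)$, with $a\neq b$, a *fork* of $S$ if two tuples of $S$ could serve as its entry. Suppose that nonempty definable sets $S'\subseteq S$ have the same forks. Form a table from tuples of $S'$, with an entry for each fork.

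Every $\mathbf x\in S$ sifts, since the pair $(\mathbf x^{u-1},\mathbf x)$ witnesses any fork needed at step $u$. Hence $S=S'$. So the number of forks, which is at most $mn(n-1)$, strictly decreases along the chain. □

The second lemma adapts the polynomial representation of computations in $p$-groups [4]. It uses the following fact.

$$
\begin{gathered}
\text{If } Q \text{ is a power of } p \text{ and } z_1,\dots,z_N \text{ are bits, the indicator of}\\
\textstyle\sum z_i\equiv c \pmod Q \text{ is a polynomial over } \mathbb Z_p \text{ of degree less than } Q.
\end{gathered}\tag{3}
$$

Indeed, for $0\le c<Q$, Lucas's theorem identifies this indicator with $\binom{\sum z_i+Q-1-c}{Q-1}$ modulo $p$. Vandermonde's identity expands this in elementary symmetric polynomials of degree less than $Q$.

**Lemma 10.** *Let $C$ and $S_{\mathbf a}$ be as in Lemma 7, and let $T$ be built for a subset of $S_{\mathbf a}$. On the tuples that sift, the indicator of $C$ is a linear function of $\Phi_T$.*

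*Proof of lemma.* Consider functions on the set of tuples that sift. Say that such a function has *degree at most $d$* if the indicator of each of its values is a polynomial of degree at most $d$ in the bits above. Each $\kappa_u$ has degree at most 1. A function determined by several others has degree at most the sum of their degrees.

Let $G$ be an abelian group whose order $Q$ is a power of $p$. A sum of $G$-valued functions is determined by how often each element of $G$ occurs as a summand, modulo $Q$. By (3), if each summand has degree at most $d$, then the sum has degree at most $Q(Q-1)d$, regardless of the number of summands.

Take $\varphi$ and $E$ from Lemma 7, and write $E=G_1\times\dots\times G_k$ as in F3. Each $Q_i=|G_i|$ is a power of $p$. Put $e^u=\varphi(\mathbf x^u)$, so that $e^0$ is constant. As $\varphi$ preserves $\mu$, F3 shows that the increment $e^u_i-e^{u-1}_i$ is determined by $\kappa_u$ and $e^{u-1}_{<i}$.

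Suppose that $e^u_{<i}$ has degree at most $d_{i-1}$ for all $u$, where $d_0=0$. Summing the increments shows that $e^u_{\le i}$ has degree at most

$$d_i=d_{i-1}+Q_i(Q_i-1)(d_{i-1}+1)\ .$$

Thus $d_i+1\le Q_i^2(d_{i-1}+1)$, and $d_k<|E|^2\le n^{2s}$. The lemma follows, since membership in $C$ is determined by $e^m=\varphi(\mathbf x)$. □

We now show that $H$ is consistent with the sample. By construction it contains no negative example. Take the chain $S_1,\dots,S_r$ of Lemma 1. Define the *rank* of a positive example as the least $j$ such that it belongs to one of the target's slices of $S_j$.

We claim that after round $j$, all examples of rank at most $j$ have been removed. By induction, $Y\subseteq S_j$ at the start of this round. Let $\mathbf x\in Y$ belong to a target slice $C$ of $S_j$. Take $J$ from Lemma 7, and put $\mathbf a=\mathbf x_J$.

Lemma 10 applies to the table built for $J$ and $\mathbf a$. It gives a linear function that equals 1 at $\Phi_T(\mathbf x)$. This function vanishes on $W$, since $C$ contains no negative example. Hence $\Phi_T(\mathbf x)\notin W$, and $\mathbf x$ is removed. This proves the claim. By Lemma 9, $r\le mn^2$, so $H$ is consistent.

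Finally, $H$ is described by polynomially many tables and bases of subspaces. It can be evaluated in polynomial time, and its description length is bounded by some $\ell=m^{O(1)}$ independent of the sample size. By Occam's razor [6], a sample of size $O((\ell+\ln(1/\delta))/\epsilon)$ suffices. □

## 7 Negative Results

We group the arguments of $P$ into disjoint *cells* of constant size, each encoding a bit or a residue. A *register* is a cyclic sequence of cells. Our recursive clauses rotate every register by one cell, and pass on unused cells unchanged. If register $i$ initially holds the sequence $w_i$, its front cell after $t$ calls holds $w_i[t]$, with the index taken modulo the register's length.

**Lemma 11.** *Given any $k\geq1$ disjoint registers of any lengths, each of the following tests is performed by a program (1) of size $O(m)$. The program uses at most two extra cells, with fixed initial contents.*

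1. *For any $\mathcal B$, with $s=k$: is there a $t$ such that $w_i[t]=1$ for all $i$?*
2. *If $\mathcal B$ is not Maltsev: the same test, with $s$ depending only on $\mathcal B$.*
3. *If $p\in\pi(\mathcal B)$: is there a $t$ with $\sum_iw_i[t]=1$ in $\mathbb Z_p$? If also $q\in\pi(\mathcal B)$, we may require that a second family of registers sums to 1 in $\mathbb Z_q$ for the same $t$. Here $s$ depends only on $\mathcal B$ and the primes.*

*Proof.* For part 1, encode bits by two constants and let the base case test the front cells.

For part 2, let $\mathbf e_0,\mathbf e_1\in A^{n^2}$ list the first and second components of all pairs in $A^2$. Let $\omega$ be the subalgebra generated by

$$(\mathbf e_0,\mathbf e_0),\qquad(\mathbf e_1,\mathbf e_0),\qquad(\mathbf e_1,\mathbf e_1)\ .$$

It is definable. It does not contain $(\mathbf e_0,\mathbf e_1)$, since an operation producing this pair from the generators would be Maltsev.

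Encode the bit $b$ by $\mathbf e_b$. Add an *accumulator* cell, initially $\mathbf e_0$, and let the base case test that it equals $\mathbf e_1$. The recursive clause chooses a new accumulator value $\mathbf z$ subject to $\omega(\mathbf c,\mathbf z)$ for every front cell $\mathbf c$. The choice $\mathbf e_0$ is always possible. The choice $\mathbf e_1$ is possible exactly when all front cells encode 1.

For part 3, take $G$ and $\lambda$ from the definition of $\pi(\mathcal B)$, and an element $g\in G$ of order $p$. Encode $j\in\mathbb Z_p$ by a fixed tuple $\mathbf e_j\in\lambda^{-1}(jg)$. Use the same initial accumulator and base case. A chain of copies of Add, starting from $\mathbf e_0$, allows the new accumulator to be any tuple whose $\lambda$-value is the sum of those of the front cells. For two primes, use two accumulators. □

### 7.1 Statistical Queries

Define the *cost* of a statistical query algorithm as its number of queries divided by $\tau^2$, where $\tau$ is its smallest tolerance.

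**Theorem 12.** *For a sufficiently small constant $\epsilon$, learning $\mathcal R_{\mathcal B,s}$ from statistical queries has cost*

1. *$m^{\Omega(s)}$ for every $\mathcal B$, whenever $s\le\frac12\log_2m$;*
2. *$m^{\Omega(\log m)}$ for some constant $s$, if $\mathcal B$ is not Maltsev;*
3. *$2^{\Omega(m)}$ for some constant $s$, if $\pi(\mathcal B)\neq\emptyset$.*

*Proof.* We recall the argument of Blum et al. [5]. Suppose that, under some distribution, $K$ concepts are pairwise independent events of probability $\gamma\le1/2$. Given a query $\chi$, put $g(\mathbf x)=\chi(\mathbf x,1)-\chi(\mathbf x,0)$, and answer $\mathrm E[\chi(\mathbf x,0)]+\gamma\,\mathrm E[g]$.

For target $C$, the true value differs from this answer by $\mathrm E[g(C-\gamma)]$. The functions $C-\gamma$ are orthogonal and have norm at most $1/2$. By Bessel's inequality, the answer is legal for all but $1/4\tau^2$ of the targets. Also, a hypothesis has error less than $\gamma/2$ for at most one target. Thus, for each choice of the algorithm's random bits, it succeeds on at most $1+\mathrm{cost}/4$ targets. The cost is therefore $\Omega(K)$.

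For parts 1 and 2, draw $N$ uniform bits. Let the cells hold $2^{k-1}$ copies of each bit and of its negation. The parity of any $k$ bits has a DNF with $2^{k-1}$ terms of length $k$. Choose $k$ registers so that cell $t$ of register $i$ holds the $i$th literal of term $t$. The program of Lemma 11 then computes this parity.

We obtain $\binom Nk$ pairwise independent concepts. For part 1, take $k=s$ and $N=\lfloor\sqrt m\rfloor$, so that $2^kN\le m$. For part 2, take $k=\lfloor\log_2N\rfloor$, so that $m=\Theta(N^2)$.

For part 3, let $N=\Theta(m)$ cells hold independent uniform residues $z_i\in\mathbb Z_p$. Registers of length one give the concepts $\sum_{i\in U}z_i=1$, for all nonempty $U$. These $2^N-1$ events are pairwise independent and have probability $1/p$. □

With $p-1$ copies of each $z_i$, the last construction represents every hyperplane $\sum c_iz_i=1$. It changes no labels, so it also reduces learning these hyperplanes with noise to learning $\mathcal R_{\mathcal B,s}$ with noise. This completes part 2 of Theorem 6.

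### 7.2 Noise-Free Learning

**Theorem 13.** *Suppose that $\mathcal B$ is not Maltsev, or that $|\pi(\mathcal B)|\ge2$. There is an $s$ such that polynomial PAC-learnability of $\mathcal R_{\mathcal B,s}$ contradicts (H). If $\mathcal B$ is not Maltsev, it even implies $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* By a theorem of Schapire [27], each concept of a polynomially learnable class is computed exactly by a circuit of size polynomial in the instance length and the size of the concept. We give a program, depending only on $L$, that decides satisfiability of a suitably encoded formula on variables $v_1,\dots,v_L$.

Following Stockmeyer and Meyer [28], let $r_1,\dots,r_L$ be the first $L$ primes, so that $r_L=O(L^2)$. Time $t$ represents the assignment in which $v_i=1$ exactly when $r_i$ divides $t$. Every assignment occurs. A function of the variables indexed by a set $U$ has period $\ell_U=\prod_{i\in U}r_i$.

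If $\mathcal B$ is not Maltsev, use a register of length $\ell_U$ for each $U$ with $|U|\le3$. Its cell $t$ records whether the assignment at time $t$ satisfies all clauses on the variables in $U$. The program of Lemma 11(2) accepts exactly when the formula is satisfiable. The arity and the time needed for the encoding are polynomial in $L$. So learnability gives circuits of polynomial size.

Now let $p\ne q$ belong to $\pi(\mathcal B)$. We use the construction of Barrington, Beigel and Rudich [3]. Idziak, Kawałek and Krzaczkowski [19] used it in a similar way for equations over finite algebras.

Let $Q$ and $Q'$ be the least powers of $p$ and $q$ exceeding $\sqrt L$. The number of violated clauses is at most $L<QQ'$, so it is zero exactly when both $Q$ and $Q'$ divide it. Violation of a clause is a polynomial of degree at most 3. By (3), the indicator of divisibility by $Q$ has the form

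$$\sum_{|U|\le3p\sqrt L}c_U\prod_{i\in U}v_i\qquad(c_U\in\mathbb Z_p)\ .$$

For each $U$ in this range, use a register of length $\ell_U$ with $c_U$ in cell 0 and zeros elsewhere. At time $t$, the front cells sum to the value of the polynomial. Do the same for $q$. The program of Lemma 11(3) accepts exactly when the formula is satisfiable.

The arity is $2^{O(\sqrt L\log L)}$. The coefficients can be computed within the same bound, by Möbius inversion on assignments with $O(\sqrt L)$ ones. So learnability gives circuits of size $2^{O(\sqrt L\log L)}$, contrary to (H). □

Theorems 12 and 13 give part 3 of Theorem 6, and complete its proof.

## 8 Remarks

### 8.1 Variations of the Model

Lemma 1 remains true with any number of base clauses, each mentioning at most $s$ head variables. All our positive results therefore extend to such programs.

The programs of Theorem 13 may need exponentially many recursive calls. Those of Theorem 12 need at most $m$ calls on the instances used there. Hence the boundary for statistical queries is unchanged if every positive example is promised to have a derivation of polynomial length.

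### 8.2 Further Research

The exponents in Sects. 5 and 6 depend on $\mathcal B$, whereas for forests they depend only on $s$. It would be useful to characterize the families of background knowledge that admit such a uniform bound.

One could also ask for a classification with extended instances, where each example brings background facts of its own. Algorithm LIST does not apply there, since its accepting rules name constants of a fixed domain.

## A Hypotheses from the target class

**Theorem 14.** *Unless NP = RP, no algorithm polynomially PAC-learns $\mathcal R_{\mathcal B,2}$ over forests while outputting a program of the form (1) with $s=2$. This holds even for forests without edges and for noise-free examples.*

*Proof.* The Hamiltonian cycle problem is NP-complete for grid graphs [22]. These graphs have no triangles and have maximum degree at most 4. We may assume that all degrees are at least 2, so that a corner vertex has degree exactly 2. Subdivide one of its edges until the number of vertices is a prime $m>20$. This does not affect whether there is a Hamiltonian cycle.

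Identify the vertices with the argument positions, and take five disjoint blocks of $m$ constants. An instance has *pattern* $W$ if its values are equal on $W$ and otherwise distinct. The negative patterns are the nonadjacent pairs of vertices. For each vertex $v$ and neighbor $w$, there is a positive pattern consisting of $v$ and all its neighbors except $w$. The sample contains one instance of each pattern from each block.

Suppose that $\nu$ is the successor function of a Hamiltonian cycle. Then the program

$$P(\mathbf x)\leftarrow P(x_{\nu(1)},\dots,x_{\nu(m)}),\qquad P(\mathbf x)\leftarrow x_1=x_{\nu(1)}$$

accepts exactly when the endpoints of some cycle edge have equal values. It is consistent with the sample.

Conversely, take any consistent program. Since the forest has no edges, a satisfiable body contains no $R$-atoms. Count positive examples with multiplicity. A nontrivial equality on the head holds in fewer than half of them: $x_u=a$ holds in at most one block, and $x_u=x_v$ holds for at most 20 of the at least $2m$ patterns.

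The base case implies such an equality, since there are negative examples. Every positive example satisfies the base case or permits a recursive call. So the recursive body is satisfiable and implies no nontrivial equality on the head. Each argument $y_u$ of the call is therefore a head variable $x_{\nu(u)}$, a constant, or a new variable, after substituting equalities. This defines a partial function $\nu$.

Let the base case involve positions $i$ and $j$. After $t$ calls, position $i$ holds $x_{\nu^t(i)}$ as long as this is defined. From then on it holds one fixed constant or an unconstrained variable. The same applies to $j$.

Thus at most four constants affect acceptance: two from these positions and two from the base case. Choose a block avoiding them. On this block, acceptance after exactly $t$ calls is always true, always false, or equivalent to $x_{\nu^t(i)}=x_{\nu^t(j)}$. The negative examples exclude the first possibility. The third must occur, so the base case is equivalent to $x_i=x_j$.

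Consider the pairs $\{\nu^t(i),\nu^t(j)\}$ for which both members are defined. The negative examples force each pair to be an edge. As there are no triangles, the positive examples force each vertex to belong to two different pairs. In particular, both $i$ and $j$ occur again for some $t>0$. It follows that both lie on cycles of $\nu$, and that these cycles cover all vertices.

If the cycles were different, their lengths would be coprime, because their sum $m$ is prime. Every pair with one vertex in each cycle would then be an edge, contradicting the degree bound. So $\nu$ is a single cycle and $j=\nu^k(i)$ for some $0<k<m$. Since $m$ is prime, the edges $\{u,\nu^k(u)\}$ form a Hamiltonian cycle. It can be read from the program in polynomial time.

Finally, as in [24], run the supposed learner on the uniform distribution over the sample, with $\epsilon$ smaller than the inverse of the sample size. If the graph is Hamiltonian, the output is consistent with high probability. We then extract a Hamiltonian cycle and verify it. This gives NP = RP. □
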